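# Learning the Gate: Off-Policy Bias Reduces Offline Reinforcement Learning to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-learning can amplify its regression errors exponentially in the horizon. Its guarantees therefore usually assume Bellman completeness. We show that a learned version of the gate in Gated Q(λ) removes both the amplification and the assumption. The gate is a classifier that detects when an estimate is bootstrapped from more heavily than the data can support. There the return follows the logged trajectory and accepts off-policy bias. We prove that squared errors then add across steps, while the gate opens on only a small fraction of the data. This yields a polynomial reduction from offline reinforcement learning to weighted least squares over a value class and its pairwise products. The class is arbitrary, provided that it approximates every policy's action values on average over logged states. From the episodes of an unknown Markov behavior policy, the algorithm competes with every policy that the data cover.

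## Contributions

1. We reduce offline control to polynomially many least-squares problems, for general function classes, under all-policy realizability and single-policy coverage (Theorem 2).

   **Context:** Under all-policy realizability, Tkachuk et al. (2024) gave a sample-efficient learner and Zheng (2026) a polynomial-time one. Both use linear features. Xie et al. (2021) treat general classes but assume Bellman completeness.

2. We prove that fitted Gated Q(1), with learned gates and weights, accumulates squared errors additively for every target policy (Theorem 1).

   **Context:** Daley (2026) introduced the gate as a constant and analyzed its tabular operator.

3. We show that, with ordinary regression, every constant gate suffers constant bias or exponential error amplification on some instance (Proposition 1).

   **Context:** This covers the Watkins and Peng trace rules for every λ.

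## 1 Introduction

Much of off-policy reinforcement learning (RL) repeats two operations: build targets from current value estimates, then regress onto those targets. Each regression controls error on the logged actions, but the next target reads the estimate at other actions. An error can therefore grow by a constant factor at every step, even when the function class contains the correct answer.

The standard remedy is *Bellman completeness*, which requires the class to contain the backup of each of its members (Munos & Szepesvári, 2008; Chen & Jiang, 2019). Enlarging a class can destroy this property. *All-policy realizability* asks only that the class contain the true action values of each policy, and it survives enlargement. However, it does not suffice for learning from independent transitions drawn from a general covering distribution (Foster et al., 2022).

Whole episodes help when the class is linear. Building on Weisz et al. (2023), Tkachuk et al. (2024) obtained polynomial sample complexity by skipping states whose actions have nearly equal values. Tkachuk et al. (2025) extended this to evaluation and noted that skipping is a state-dependent λ-return. Zheng (2026) obtained polynomial running time, and *Safe to Switch* (2026) treats linear evaluation when only the target policy is covered.

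For general classes, other routes assume stronger coverage (Xie & Jiang, 2021) or a representable density ratio (Zhan et al., 2022). Realizing only the target policy's values is insufficient for evaluation, even from episodes (Jia et al., 2024).

We ask whether repeated regression can solve offline RL for an arbitrary function class without completeness. We prove that it can. To our knowledge, this is the first such reduction under all-policy realizability and single-policy coverage.

Our starting point is Gated Q(λ) (Daley, 2026), in which a constant χ sets how much of the trace survives an off-policy action. Daley uses χ to trade bias for speed. We use it to decide where bootstrapping is safe. Each bootstrap is paid for with an equal amount of regression weight, placed so that the squared error read by the targets equals the squared error penalized by the regression. Where this would need too much weight, the gate opens and the return continues along the data. Total weight is nearly conserved, so these places are rare, and the resulting bias is small for every covered policy.

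## 2 Background

Episodes have $H$ steps. The state space is arbitrary, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. We suppress measurability details. The law of $(R_{t+1},S_{t+1})$ given the past depends only on $(t,S_t,A_t)$. Rewards are nonnegative, and their remaining sum from any state and step is at most 1.

A *policy* is Markov and may be stochastic and time dependent. We write $q^\pi_t\in[0,1]$ for its action values, $J(\pi)$ for its expected return, and $d^\pi_t$ for its law of $(S_t,A_t)$. At step $t$, we abbreviate $f(s,\pi)=\sum_a\pi_t(a|s)f(s,a)$.

The data are independent episodes of an unknown policy $b$. The symbol $\mathbb E$ averages over one fresh logged episode with all learned functions held fixed. The symbol $\mathbb E_{\rm tr}$ averages over training. A policy $\pi$ is **$C$-covered** if $d^\pi_t\le C\,d^b_t$ for every $t$.

The learner is given a class $\mathcal F$ of functions from state-action pairs to $[-1,1]$.

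**Assumption 1.** For every policy $\pi$ and step $t$, some $f\in\mathcal F$ satisfies
$$\mathbb E\max_a|f(S_t,a)-q^\pi_t(S_t,a)|\le\zeta .$$

All-policy realizability gives $\zeta=0$. We make Assumption 1 throughout.

**Regression oracle.** Let $\mathcal P=\{ff':f,f'\in\mathcal F\cup\{1\}\}$. Let $\mathcal D$ be any class of $[-1,1]$-valued functions containing $\mathcal P$ and $-\mathcal P$. Fix a precision $\eta\in(0,1]$. An oracle call for $\mathcal G\in\{\mathcal F,\mathcal D\}$ takes $m$ inputs $x_i$, real labels $y_i$ and weights $w_i\in[0,1]$. It returns $\phi\in\mathcal G$ minimizing
$$\frac1m\sum_{i=1}^m w_i(\phi(x_i)-y_i)^2$$
to within $\eta$. We choose $m=m(\eta)$ so that, for independent uniform signs $\sigma_i$,
$$\sup_{x_1,\dots,x_m}\mathbb E_\sigma\sup_{\phi\in\mathcal D}\Big|\frac1m\sum_i\sigma_i\phi(x_i)\Big|\le\eta. \tag{1}$$
For finite $\mathcal F$ and $\mathcal D=\pm\mathcal P$, it suffices to take $m=O(\eta^{-2}\log(2|\mathcal F|))$.

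**Gated returns.** Given a target policy $\pi$, attach to each logged step an independently sampled *proposal* $A'_t\sim\pi_t(\cdot|S_t)$. For estimates $Q_t$ and trace values $\lambda_t\in[0,1]$, set $U_{H+1}=0$ and
$$G_t=R_{t+1}+U_{t+1},\qquad U_t=(1-\lambda_t)\,Q_t(S_t,A'_t)+\lambda_tG_t. \tag{2}$$
Gated Q(λ) takes $\lambda_t=\lambda$ if $A_t=A'_t$ and $\lambda_t=\lambda\chi$ otherwise. For greedy $\pi$, this is the episodic form of Daley's return. The choices $\chi=0$ and $\chi=1$ give the rules of Watkins (1989) and Peng & Williams (1996).

## 3 Q(λ) with a Learned Gate

We set $\lambda=1$ and replace the constant $\chi$ by functions $\chi_t(s,a)\in[0,1]$:
$$\lambda_t=\begin{cases}1&\text{if }A_t=A'_t,\\ \chi_t(S_t,A'_t)&\text{otherwise.}\end{cases}$$
Let $\tilde A_t$ equal $A_t$ with probability $\lambda_t$, and $A'_t$ otherwise. Given $S_t=s$ and all earlier steps, its law is
$$\pi_{{\rm mix},t}(a|s)=\pi_t(a|s)\big(1-\chi_t(s,a)\big)+b_t(a|s)\,\chi_t(s,\pi). \tag{3}$$
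As in Kozuno et al. (2021) and Daley (2026), the biased return evaluates this mixture. It is a policy, so Assumption 1 applies to it whatever the gate is.

Fix a parameter $B\ge\max\{H,2\}$, which will control the bias. Define regression weights and a scalar trace by
$$\rho_t=\frac1B+B\chi_t(S_t,A_t),\qquad Z_1=1,\qquad Z_{t+1}=\lambda_tZ_t+\rho_t. \tag{4}$$
Thus $Z_t$ is the total weight of the returns still running at step $t$. With $N=2HB$, both $\rho_t$ and $Z_t$ lie in $[1/B,N]$.

At step $t$, weight $Z_t(1-\lambda_t)$ bootstraps from $(S_t,A'_t)$. We want this matched by regression weight. The *imbalance* on a test function $\phi$ is
$$\Delta_t(\phi)=\mathbb E\big[Z_t(1-\lambda_t)\phi(S_t,A'_t)\big]-B\,\mathbb E\big[\chi_t(S_t,A_t)\phi(S_t,A_t)\big]. \tag{5}$$

Small imbalance is a supervised learning goal. Give proposals the label 1 and weight $Z_t\mathbf 1\{A_t\ne A'_t\}$. Give logged pairs the label 0 and weight $B$. Then (5) is the weighted correlation between $\phi$ and the residual of the predictor $\chi_t$. Boosting makes such correlations small without any assumption that the ideal predictor is representable.

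The construction combines several earlier ideas. Reweighting for stability appears in Kolter (2011) and emphatic TD (Sutton et al., 2016). Matching squared differences of hypotheses is the discrepancy method of Mansour et al. (2009). Li & Jiang (2026) use recursive moment matching for evaluation, and Yu et al. (2018) vary λ to keep traces bounded. The new step is to let one learned function set both the weight and the gate, which makes balance attainable with bounded weights.

## 4 Algorithm

### 4.1 Three regressions

Every fit uses one routine. Starting from $p_0$, repeat the following for $k=0,\dots,K-1$, where $K=\lceil\eta^{-2}\rceil$:

1. Build $m$ examples $(X,Y,W)$ from $m$ unused episodes.
2. Call the oracle with labels $(Y-p_k(X))/\eta$ and weights $W$, obtaining $\phi_k$.
3. Form $p_{k+1}$ as in the table.

The routine returns $p_k$ for a uniformly random $k\in\{0,\dots,K-1\}$. In the table, $A^\circ$ is an independent uniform action.

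| Fit | Class | $p_0$ | Example $(X,Y,W)$ | $p_{k+1}$ |
|---|---|---|---|---|
| Value $Q_t$ | $\mathcal F$ | any $f\in\mathcal F$ | $\big((S_t,A_t),\,G_t,\,\rho_t/N\big)$ | $p_k+\eta(\phi_k-p_k)$ |
| Gate $\chi_t$ | $\mathcal D$ | $0$ | by a fair coin, $\big((S_t,A'_t),\,1,\,Z_t\mathbf 1\{A_t\ne A'_t\}/N\big)$ or $\big((S_t,A_t),\,0,\,B/N\big)$ | $p_k+\eta\phi_k$, clipped to $[0,1]$ |
| Policy $\hat\pi_t$ | $\mathcal F$ | uniform | $\big((S_t,A^\circ),\,\mathbf 1\{A^\circ=\tilde A_t\},\,Z_t/N\big)$ | Euclidean projection of $p_k+\eta\phi_k$ onto the simplex at each state |

The first row is the method of Frank & Wolfe (1956), and it keeps $Q_t$ in the convex hull of $\mathcal F$. The other two are multiaccuracy boosting (Hébert-Johnson et al., 2018).

### 4.2 Evaluation and control

**Algorithm 1 (evaluation of $\pi$).**

1. For $t=1,\dots,H$, fit the gate $\chi_t$.
2. For $t=H,\dots,1$, fit the value $Q_t$.

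This order is valid because $Z_t$ uses only earlier gates and $G_t$ uses only later values.

**Algorithm 2 (control).** Fix $T\ge1$ and let $\tau=\sqrt{2\ln|\mathcal A|/T}$.

1. For $j=1,\dots,T$, run Algorithm 1 on the policy
$$\pi^j_t(a|s)\propto\exp\Big(\tau\sum_{i<j}L^i_t(s,a)\Big).$$
From its output $(\chi^j,Q^j)$, define $L^j_t=(1-\chi^j_t)Q^j_t$.
2. Choose $j$ uniformly. Using $\pi^j$ and $\chi^j$ to generate $Z_t$ and $\tilde A_t$, fit $\hat\pi_t$ for every $t$. Return $\hat\pi$.

Step 1 is the exponential-weights actor of Even-Dar et al. (2009). The factor $1-\chi$ supplies pessimism, like the support filter of Liu et al. (2020). Step 2 is needed because executing $\pi_{\rm mix}$ would require the unknown $b$. It imitates $\pi_{\rm mix}$ by matching action values, as Moulin et al. (2025) do for expert data.

## 5 Analysis

From now on, assume $\eta\le\min\{|\mathcal A|^{-2},\,1/(80H^2B)\}$. We first record what the three fits achieve. Define
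$$\beta_t=\sup_{\phi\in\mathcal P}|\Delta_t(\phi)|,\qquad \nu_t=\sup_{f\in\mathcal F}\mathbb E\big[\rho_t(Q_t-G_t)(Q_t-f)\big],$$
$$\omega_t=\sup_{f\in\mathcal F}\mathbb E\big[Z_t\big(f(S_t,\tilde A_t)-f(S_t,\hat\pi)\big)\big].$$
Inside $\mathbb E$, a function written without arguments is evaluated at $(S_t,A_t)$.

**Lemma 1.** *For every $t$,*
$$\mathbb E_{\rm tr}\beta_t\le40N\eta,\qquad \mathbb E_{\rm tr}\nu_t\le20N\eta,\qquad \mathbb E_{\rm tr}\omega_t\le20|\mathcal A|N\eta.$$

*Proof.* See Appendix A.1. ∎

### 5.1 Constant gates

The *constant-gate method* fixes $(\lambda,\chi)$, fits each $Q_t$ to $G_t$ by unweighted least squares over $\mathcal F$, and estimates $J(\pi)$ by $\mathbb E\,U_1$.

**Proposition 1.** *Let $H\ge3$ and $\lambda,\chi\in[0,1]$. There is an instance with at most three states, two actions, $\zeta=0$ and a $64H^2$-covered target policy on which the constant-gate method can err by more than $1/18$. This happens with exact population regressions for $t<H$ and excess risk at most $(2/3)^{H-1}$ at step $H$.*

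*Proof.* See Appendix A.2. ∎

### 5.2 Error propagation and off-policy bias

Learned gates and weights avoid this failure. The first two parts of the next theorem need no coverage at all.

**Theorem 1.** *Run Algorithm 1 on any policy $\pi$, and let $e_t=Q_t-q_t^{\pi_{\rm mix}}$. For every $t$:*

*(a)* $\ \mathbb E_{\rm tr}\mathbb E\big[e_t(S_t,A_t)^2+(1-\lambda_t)e_t(S_t,A'_t)^2\big]\le400H^2B^2(\eta+\zeta)$.

*(b)* $\ \mathbb E_{\rm tr}\mathbb E\,\chi_t(S_t,A_t)\le3/B$.

*(c) If $\pi$ is $C$-covered, then*
$$\mathbb E_{\rm tr}\big|\mathbb E\,U_1-J(\pi)\big|\le\frac{3CH}B+20H\sqrt{B(\eta+\zeta)}.$$

*Proof.* See Appendix A.3. The proof tracks the squared bootstrap error weighted by $Z_t$. Balance and regression together show that it grows only additively from one step to the preceding one. ∎

Part (c) displays the trade-off. A larger $B$ lowers the bias and raises the sensitivity to regression error, both at polynomial rates.

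### 5.3 Control

The weights $Z_t$ need not resemble the true occupancy of $\pi_{\rm mix}$. Balance nevertheless makes them sufficient for imitation.

**Proposition 2.** *In Step 2 of Algorithm 2,*
$$\mathbb E_{\rm tr}\big[J(\pi^j_{\rm mix})-J(\hat\pi)\big]\le\frac HB+120|\mathcal A|H^2B\eta+12H^2B\zeta .$$

*Proof.* See Appendix A.4. ∎

**Theorem 2 (main result).** *Algorithm 2 makes $(2T+1)HK$ oracle calls, each on $m(\eta)$ logged episodes. For every $C$ and every $C$-covered policy $\pi^*$,*
$$J(\pi^*)-\mathbb E_{\rm tr}J(\hat\pi)\le H\sqrt{\frac{2\ln|\mathcal A|}T}+\frac{4CH}B+200H^2B\sqrt{C(\eta+\zeta)} .$$
*In particular, given $C\ge1$ and $\varepsilon\in(0,1]$, choose*
$$T=\Big\lceil\frac{32H^2\ln|\mathcal A|}{\varepsilon^2}\Big\rceil,\qquad B=\frac{16CH}\varepsilon,\qquad \eta=\min\Big\{\frac1{|\mathcal A|^2},\frac{\varepsilon^4}{6400^2C^3H^6}\Big\}.$$
*Then $\mathrm{poly}(H,|\mathcal A|,C,1/\varepsilon)$ calls give expected suboptimality at most $\varepsilon+3200H^3C^{3/2}\sqrt\zeta/\varepsilon$ against every $C$-covered policy.*

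*Proof.* See Appendix A.5. ∎

Outside the oracle, the algorithm only evaluates returned functions and performs polynomially many elementary operations. A tractable regression problem therefore gives a tractable learner.

**Corollary 1.** *Let $\zeta=0$. In each case below, expected suboptimality $\varepsilon$ against every $C$-covered policy is attainable with time and sample size polynomial in $H,|\mathcal A|,C,1/\varepsilon$ and the listed quantities. Function, feature and kernel evaluations have unit cost.*

| Class $\mathcal F$ | Sample size | Time |
|---|---|---|
| Any $M$ functions | $\log M$ | $M$ |
| Unit $\ell_1$-ball over $d$ features bounded by 1 | $\log d$ | $d$ |
| Unit ball of a kernel $k$ with $k(x,x)\le1$ | none | none |

*Proof.* See Appendix A.5. ∎

Balls of radius $r>1$ are handled by dividing the rewards and $\varepsilon$ by $r$. The kernel case needs no bound on dimension or eigenvalue decay.

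## 6 Conclusion

A learned gate lets off-policy bias replace Bellman completeness. The method bootstraps where regression weight can support it and follows the data elsewhere. Squared errors then add, the bias is small on covered policies, and offline control reduces to least squares.

The result has three main limitations. The exponents are large: for a finite class the stated parameters use order $\varepsilon^{-18}$ episodes, whereas Tkachuk et al. (2024) attain $\varepsilon^{-2}$ for linear features under all-policy coverage. The gate needs regression over products of two value functions, and we do not know whether an oracle for $\mathcal F$ alone suffices. Finally, the behavior policy must be Markov, so that $\pi_{\rm mix}$ falls under Assumption 1.

## A Proofs

We use the performance-difference identity (Kakade & Langford, 2002). For policies $\sigma$ and $\sigma'$,
$$J(\sigma)-J(\sigma')=\sum_{t=1}^H\mathbb E_{s\sim d^\sigma_t}\big[q_t^{\sigma'}(s,\sigma)-q_t^{\sigma'}(s,\sigma')\big]. \tag{6}$$
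Also, since $Z_t\le N$ and $B\le N$, every bounded $\psi$ satisfies
$$|\Delta_t(\psi)|\le2N\,\mathbb E\max_a|\psi(S_t,a)|. \tag{7}$$

### A.1 Proof of Lemma 1

Condition on everything learned before the fit in question, and let $\mathcal G$ be its class. The return $G_t$ is a sum of rewards with coefficients in $[0,1]$, plus bootstrap values with nonnegative coefficients summing to at most 1. Hence $G_t\in[-1,2]$. In all three fits, $W\in[0,1]$ and $|Y-p_k(X)|\le3$.

Define $c_k(\phi)=\mathbb E[W(Y-p_k(X))\phi(X)]$, and let $\hat c_k$ be its empirical version on the $k$th batch. Up to a constant, the oracle's objective is
$$\frac1m\sum_iw_i\phi(x_i)^2-\frac2\eta\hat c_k(\phi).$$
The first term lies in $[0,1]$ and the tolerance is $\eta\le1$. Therefore $\hat c_k(\phi_k)\ge\sup_{\mathcal G}\hat c_k-\eta$.

The batch is independent of $p_k$. By symmetrization and (1), the conditional expectation of $\sup_{\mathcal G}|\hat c_k-c_k|$ is at most $6\eta$. Here the multipliers $W(Y-p_k(X))\in[-3,3]$ cost a factor 3, because the Rademacher average is convex in them and is maximized at a vertex of the cube. It follows that
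$$\mathbb E_{\rm tr}\sup_{\phi\in\mathcal G}c_k(\phi)\le\mathbb E_{\rm tr}\,c_k(\phi_k)+13\eta. \tag{8}$$

Let $\ell(p)=\mathbb E[W(Y-p(X))^2]$. Put $h_k=\phi_k-p_k$ in the value fit and $h_k=\phi_k$ in the other two, so that $|h_k|\le2$.

Clipping cannot increase $\ell$ in the gate fit, since $Y\in\{0,1\}$. In the policy fit,
$$\ell(p)=|\mathcal A|^{-1}\,\mathbb E\big[W\,\|\mathbf 1_{\tilde A_t}-p(S_t,\cdot)\|_2^2\big],$$
where $\mathbf 1_{\tilde A_t}$ is a vertex of the simplex. Projection therefore cannot increase $\ell$ either. In every case,
$$\ell(p_{k+1})\le\ell(p_k)-2\eta\,c_k(h_k)+4\eta^2.$$
Since $0\le\ell$ and $\ell(p_0)\le9$, summing gives
$$\frac1K\sum_{k<K}c_k(h_k)\le\frac9{2\eta K}+2\eta\le6.5\eta .$$

Combine this with (8) and average over the returned index $k$. In the value fit, $\mathbb E_{\rm tr}\sup_{f\in\mathcal F}c_k(f-p_k)\le20\eta$. In the other two, $\mathbb E_{\rm tr}\sup_{\mathcal G}c_k\le20\eta$. It remains to identify these suprema.

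- In the value fit, the supremum is $\nu_t/N$.
- In the gate fit, $c_k(\phi)=\Delta_t(\phi)/(2N)$. Since $\mathcal D\supseteq\pm\mathcal P$, the supremum is at least $\beta_t/(2N)$.
- In the policy fit, the supremum is $\omega_t/(N|\mathcal A|)$. ∎

### A.2 Proof of Proposition 1

Let $p=1/(8H)$ and $\kappa=\lambda\chi$. The actions are $1$ and $2$, and the target policy always takes action 1.

**Case $\kappa\le p$.** The states are $x,x',y$. Episodes start at $x$, the state $y$ is absorbing, and all rewards are zero. Action 1 sends $x$ to $x'$ and $x'$ to $y$. From $x$ or $x'$, action 2 leads to $x$ or $y$ with equal probability. The behavior policy takes action 1 with probability $p$ in every state.

Let $\mathcal F$ consist of all $[0,1]$-valued functions with $f(x,\cdot)=f(x',\cdot)$. It contains the zero function, so $\zeta=0$. The target visits $(x,1)$, then $(x',1)$, then $(y,1)$ thereafter. Their logged probabilities are $p$, $p^2$, and at least $p(1-p)/2\ge p^2$. The target is thus $64H^2$-covered.

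Let $X=\{x,x'\}$. From either state of $X$, the logged process moves to $x$ with probability $(1-p)/2$ and to $x'$ with probability at most $p$. Hence
$$\Pr(S_H\in X)\le(2/3)^{H-1},\qquad\Pr(S_t=x\mid S_t\in X)\ge1-2p .$$
Let $Q_H$ be the indicator of $X$. Its excess risk is $\Pr(S_H\in X)$.

For $t<H$, exact regression gives $Q_t(x,1)=\mathbb E[G_t\mid S_t\in X,A_t=1]$. All terms in the returns are nonnegative, and the expected trace value at any state is $p\lambda+(1-p)\kappa\le2p$. Keeping only the bootstrap at the next state gives
$$Q_t(x,1)\ge(1-2p)^2\,Q_{t+1}(x,1).$$
Therefore $\mathbb E\,U_1\ge(1-2p)^{2H-1}\ge1-4pH=1/2$, whereas $J(\pi)=0$.

**Case $\kappa>p$.** The state is a bit, initially 1. Action 1 keeps it and action 2 flips it. The only reward is the value of the bit after step $H$. The behavior policy is uniform, and $\mathcal F$ contains all $[0,1]$-valued functions. The target is 4-covered and has value 1.

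By backward induction, exact regression evaluates the policy that flips with probability $\kappa/2$ at each step. Thus $\mathbb E\,U_1=(1+(1-\kappa)^H)/2$. The error is at least $(1-e^{-1/8})/2>1/18$. ∎

### A.3 Proof of Theorem 1

Fix the learned functions and write $q_t=q_t^{\pi_{\rm mix}}$. Let $f_t\in\mathcal F$ approximate $q_t$ as in Assumption 1. These functions depend on training, which is harmless because $\beta_t$ and $\nu_t$ are suprema.

**Step 1: the ideal return.** Define $\bar G_t$ and $\bar U_t$ by (2), with $q$ in place of $Q$. Let $\mathcal H_t$ consist of $S_t$ and all earlier states, actions, proposals and rewards. We claim that
$$\mathbb E[\bar G_t\mid\mathcal H_t,A_t,A'_t]=q_t(S_t,A_t),\qquad\mathbb E[\bar U_t\mid\mathcal H_t]=q_t(S_t,\pi_{\rm mix}). \tag{9}$$
The second identity holds at $H+1$, with $q_{H+1}=0$. At step $t+1$, it implies the first at step $t$ by the Bellman equation. The first at step $t$ implies the second at step $t$ by (3). This proves (9).

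Let $D_t=U_t-\bar U_t$. Then $G_t-\bar G_t=D_{t+1}$ and
$$D_t=(1-\lambda_t)e_t(S_t,A'_t)+\lambda_tD_{t+1}.$$
Define $M_{H+1}=0$ and
$$M_t=(1-\lambda_t)e_t(S_t,A'_t)^2+\lambda_tM_{t+1}.$$
By convexity and backward induction, $D_t^2\le M_t$.

**Step 2: regression does not expand the error.** We have $e_t=(Q_t-f_t)+(f_t-q_t)$ and $|Q_t-G_t|\le3$. Hence
$$\mathbb E[\rho_t(Q_t-G_t)e_t]\le\nu_t+3N\zeta .$$
Substitute $Q_t-G_t=e_t+(q_t-\bar G_t)-D_{t+1}$. The middle term contributes zero by (9). Using $e_tD_{t+1}\le(e_t^2+M_{t+1})/2$, we obtain
$$\mathbb E[\rho_te_t^2]\le\mathbb E[\rho_tM_{t+1}]+2\nu_t+6N\zeta. \tag{10}$$

**Step 3: bootstrapping does not expand the error.** Since $Q_t$ is a convex combination of members of $\mathcal F$, each of $Q_t^2$, $Q_tf_t$ and $f_t^2$ is a convex combination of members of $\mathcal P$. Thus $\Delta_t((Q_t-f_t)^2)\le4\beta_t$.

Pointwise, $|e_t^2-(Q_t-f_t)^2|\le4|f_t-q_t|$. By (7), $\Delta_t(e_t^2)\le4\beta_t+8N\zeta$. Since $B\chi_t=\rho_t-1/B$, this reads
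$$\mathbb E\big[Z_t(1-\lambda_t)e_t(S_t,A'_t)^2\big]+\frac1B\mathbb E[e_t^2]\le\mathbb E[\rho_te_t^2]+4\beta_t+8N\zeta. \tag{11}$$

**Step 4: telescoping.** Let $\Phi_t=\mathbb E[Z_tM_t]$ and $\delta_t=4\beta_t+2\nu_t+14N\zeta$. Insert (10) into (11), and add $\mathbb E[\lambda_tZ_tM_{t+1}]$ to both sides. Because $Z_{t+1}=\lambda_tZ_t+\rho_t$, the result is
$$\Phi_t+\frac1B\mathbb E[e_t^2]\le\Phi_{t+1}+\delta_t .$$
Lemma 1 gives $\mathbb E_{\rm tr}\delta_t\le200N(\eta+\zeta)$. Since $\Phi_{H+1}=0$ and $N=2HB$,
$$\mathbb E_{\rm tr}\Big[\Phi_t+\frac1B\mathbb E[e_t^2]\Big]\le400H^2B(\eta+\zeta). \tag{12}$$
Finally, $Z_t\ge1/B$ implies $B\Phi_t\ge\mathbb E[(1-\lambda_t)e_t(S_t,A'_t)^2]$. Multiplying (12) by $B$ proves (a).

**Step 5: the gate is rarely open.** Taking $\phi=1$ in (5) and using (4) gives $\mathbb EZ_{t+1}=\mathbb EZ_t+1/B-\Delta_t(1)$. Therefore
$$B\,\mathbb E\chi_t=\mathbb E[Z_t(1-\lambda_t)]-\Delta_t(1)\le1+\frac{t-1}B+\sum_{i\le t}\beta_i .$$
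The training expectation of the right side is at most $2+80H^2B\eta\le3$. This proves (b).

**Step 6: evaluation.** By (9) and $Z_1=1$,
$$|\mathbb E\,U_1-J(\pi_{\rm mix})|=|\mathbb E D_1|\le\sqrt{\Phi_1}.$$
By (3) and $q_t\in[0,1]$, we have $|q_t(s,\pi)-q_t(s,\pi_{\rm mix})|\le\chi_t(s,\pi)$. Identity (6) and coverage then give $|J(\pi)-J(\pi_{\rm mix})|\le C\sum_t\mathbb E\chi_t$. Part (c) follows from (b), (12) and Jensen's inequality. ∎

### A.4 Proof of Proposition 2

Fix the chosen round and the learned functions. Let $\sigma$ be any policy. Put $u_t=q^\sigma_t$ and $v_t(s)=u_t(s,\sigma)$, with $v_{H+1}=0$.

The trace $Z_{t+1}$ is determined by $(\mathcal H_t,A_t,A'_t)$. The Bellman equation therefore gives
$$\mathbb E[Z_{t+1}u_t]=\mathbb E[Z_{t+1}R_{t+1}]+\mathbb E[Z_{t+1}v_{t+1}(S_{t+1})].$$
On the other hand, (4), (5) and the definition of $\tilde A_t$ give
$$\mathbb E[Z_{t+1}u_t]=\mathbb E[Z_tu_t(S_t,\tilde A_t)]-\Delta_t(u_t)+\frac1B\mathbb E[u_t].$$
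Equate the two expressions and sum over $t$. Since $\mathbb E[Z_1v_1(S_1)]=J(\sigma)$,
$$\sum_t\mathbb E[Z_{t+1}R_{t+1}]=J(\sigma)+\sum_t\Big(\mathbb E\big[Z_t\big(u_t(S_t,\tilde A_t)-v_t(S_t)\big)\big]-\Delta_t(u_t)+\frac1B\mathbb E[u_t]\Big). \tag{13}$$

The left side does not depend on $\sigma$. We bound the three terms in each summand on the right.

- For $\sigma=\pi_{\rm mix}$, the first term is zero by (3), because $Z_t$ is determined by $\mathcal H_t$. For $\sigma=\hat\pi$, it is at most $\omega_t+2N\zeta$ by Assumption 1.
- For either policy, $|\Delta_t(u_t)|\le\beta_t+2N\zeta$, by Assumption 1, (7) and $\mathcal F\subseteq\mathcal P$.
- For either policy, the third term lies in $[0,1/B]$.

Subtracting the two instances of (13) gives
$$J(\pi_{\rm mix})-J(\hat\pi)\le\sum_t\big(\omega_t+2\beta_t+6N\zeta+1/B\big).$$
Now apply Lemma 1, using $N=2HB$ and $20|\mathcal A|+80\le60|\mathcal A|$. ∎

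### A.5 Proofs of Theorem 2 and Corollary 1

The algorithm performs $(2T+1)H$ fits, each with $K$ oracle calls.

Consider one round, omit its index, and write $q_t=q_t^{\pi_{\rm mix}}$. Since $q_t\le1$, pointwise
$$q_t\le(1-\chi_t)q_t+\chi_t\le L_t+|e_t|+\chi_t .$$
Since $q_t\ge0$, equation (3) gives
$$q_t(s,\pi_{\rm mix})\ge L_t(s,\pi)-\sum_a\pi_t(a|s)\big(1-\chi_t(s,a)\big)|e_t(s,a)| .$$

Let $\mathcal E_t=\mathbb E[e_t(S_t,A_t)^2+(1-\lambda_t)e_t(S_t,A'_t)^2]$. Considering the cases $A_t=A'_t$ and $A_t\ne A'_t$ separately shows that
$$\mathbb E\big[(1-\chi_t(S_t,A'_t))\,e_t(S_t,A'_t)^2\big]\le\mathcal E_t .$$

Apply (6) with $\sigma=\pi^*$ and $\sigma'=\pi_{\rm mix}$. The coverage bound holds for the state marginals as well as the state-action laws. By Cauchy–Schwarz, each of the two terms containing $|e_t|$ contributes at most $\sqrt{C\mathcal E_t}$. Thus
$$J(\pi^*)-J(\pi_{\rm mix})\le\sum_t\Big(\mathbb E_{s\sim d^{\pi^*}_t}\big[L_t(s,\pi^*)-L_t(s,\pi)\big]+C\,\mathbb E\chi_t+2\sqrt{C\mathcal E_t}\Big). \tag{14}$$

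For any sequence of gains in $[-1,1]$, exponential weights with step $\tau$ has regret at most $\ln|\mathcal A|/\tau+\tau T/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). Hence, for every $t$ and $s$,
$$\frac1T\sum_{j=1}^T\big(L^j_t(s,\pi^*)-L^j_t(s,\pi^j)\big)\le\sqrt{\frac{2\ln|\mathcal A|}T}.$$

Each round uses fresh episodes, so Theorem 1 applies conditionally on the earlier rounds. Average (14) over the rounds, take training expectations, and add Proposition 2:
$$J(\pi^*)-\mathbb E_{\rm tr}J(\hat\pi)\le H\sqrt{\frac{2\ln|\mathcal A|}T}+\frac{(3C+1)H}B+H^2B\Big(40\sqrt{C(\eta+\zeta)}+120|\mathcal A|\eta+12\zeta\Big).$$

If $\zeta>1$, the theorem is trivial because returns lie in $[0,1]$. Otherwise $\zeta\le\sqrt\zeta$, $|\mathcal A|\eta\le\sqrt\eta$ and $C\ge1$, which gives the first claim.

The stated parameters satisfy the standing conditions on $B$ and $\eta$. They make each of the first two terms of the theorem at most $\varepsilon/4$. Since $\sqrt{\eta+\zeta}\le\sqrt\eta+\sqrt\zeta$, the third is at most $\varepsilon/2+3200H^3C^{3/2}\sqrt\zeta/\varepsilon$. This proves Theorem 2.

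For Corollary 1, it suffices to exhibit $\mathcal D$, the batch size and the oracle.

- **Finite class.** Take $\mathcal D=\pm\mathcal P$, which has at most $2(M+1)^2$ members. Then (1) holds with $m=O(\eta^{-2}\log(2M))$, and the oracle is enumeration.
- **$\ell_1$-ball.** Append a constant feature, and let $\mathcal D$ be the unit $\ell_1$-ball over the $(d+1)^2$ pairwise products. Then (1) holds with $m=O(\eta^{-2}\log(2d))$. Both oracles are convex quadratic programs of polynomial size.
- **Kernel ball.** A product of two members of the unit ball of $k$ lies in the unit ball of the product kernel $k^2$. Let $\mathcal D$ be the union of these two balls and $\{\pm1\}$. The left side of (1) is at most $3/\sqrt m$. By the representer theorem, regression over each ball is a convex program in $m$ variables, and the oracle for $\mathcal D$ returns the best candidate from the three parts. ∎
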